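\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sharp gap-free bounds for the eigenvectors of a rank-one update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-one update of a symmetric matrix is the basic step of several online PCA algorithms. Fast variants of this step compute each new eigenvector by correcting a single old one, which perturbation theory justifies only for well-separated eigenvalues. We ask how close the two eigenbases must be when nothing is assumed about the spectrum or the size of the update. We prove that the old and new eigenvectors of a $d\times d$ matrix can always be matched so that the product of their overlaps is at least $2^{1-d}$, and that this constant is optimal for every~$d$. The geometric mean of the matched overlaps thus always exceeds $1/2$. The matching need not respect the order of the eigenvalues, and may even reverse it. For updates of rank~$r$, we show that an average of $b$ old eigenvectors per new one gives a mean squared error of $O(r/b)$, and that this rate is optimal as well.
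\end{abstract}

\section{Introduction}

Principal components analysis (PCA) describes a centred dataset by the eigenvectors of its scatter matrix. An additional sample changes this matrix by a term of rank one. Online algorithms such as IPCA~\cite{arora} and ROIPCA~\cite{roipca} therefore pass repeatedly from the orthonormal eigenvectors $u_1,\ldots,u_d$ of a symmetric matrix $A$ to the orthonormal eigenvectors $s_1,\ldots,s_d$ of
\begin{equation}\label{eq:update}
B=A+\rho vv^T,\qquad \rho\in\mathbb R,\quad \|v\|=1 .
\end{equation}

This step is expensive because each $s_i$ is a combination of all the $u_k$. To reduce the cost, Mitz and Shkolnisky~\cite{roipca} proposed a fast formula, used in their fROIPCA algorithm, that treats $s_i$ as a correction of $u_i$ alone. Its error bound involves the reciprocals of distances between eigenvalues, and gives little information when these are small. It is then natural to ask whether a rank-one update can really mix the eigenvectors. For example, can all the overlaps $|\langle u_k,s_i\rangle|$ be small, as they are for two unrelated bases? If not, how well can the two bases be matched in the worst case?

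Three groups of earlier works bear on this question. The first is perturbation theory. The Davis--Kahan theorem~\cite{dk} and its refinements (e.g.,~\cite{ebw}) control eigenvectors in terms of spectral gaps. For low-rank perturbations of large random matrices, limiting overlaps are known for the extreme eigenvectors~\cite{bgn}. These results need either a gap or a random model.

The second group exploits the structure of the matrix of overlaps. This is an orthogonal Cauchy-like matrix~\cite{bns,fasino}, so its blocks that correspond to separated sets of eigenvalues have rapidly decaying singular values~\cite{bt}, and it can be applied quickly by the fast multipole method~\cite{ge95}. Such results concern the numerical rank of blocks, whereas our question concerns the size of individual entries.

The third group is not about eigenvectors, but is mathematically the closest. In the study of two-component Coulomb gases, Cauchy determinants are estimated through a greedy matching of opposite charges~\cite{lrv,bs}. For alternating points on a line, Peltola and Wu~\cite{pw} bound the partition functions of the level lines of the Gaussian free field. As we explain in Remark~\ref{rem:pw}, their bounds imply that some matching of the eigenvectors has a product of overlaps of at least $16^{-d}$. This is the best explicit bound that we could extract from the literature.

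In this paper, we determine the worst case exactly. The best matching always has a product of overlaps of at least $2^{1-d}$, and no larger constant is valid. The underlying inequality, that a real Cauchy determinant of order $d$ is at most $2^{d-1}$ times the largest of its $d!$ terms, appears to be new as well. We also characterize the permutations that can occur. They include the reversal of the order, and so the fast formula of~\cite{roipca} has no gap-free guarantee. Finally, we prove that the matrix of overlaps is approximately sparse, with the optimal dependence on the rank of the update. This gives a simple update formula that does have such a guarantee.

Section~\ref{sec:rank_one} sets up the problem and relates it to Cauchy determinants. Section~\ref{sec:main} states the results, and Section~\ref{sec:impl} applies them to one step of online PCA. Section~\ref{sec:examples} gives closed-form examples. The proofs follow the summary.

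\section{Rank-one updates}\label{sec:rank_one}

Let $A$ and $B$ be real symmetric $d\times d$ matrices with eigenpairs $(\ell_k,u_k)$ and $(\gamma_i,s_i)$, in decreasing order of the eigenvalues. Their \emph{overlap matrix} is the orthogonal matrix $W$ with entries $W_{ki}=\langle u_k,s_i\rangle$. It satisfies
\begin{equation}\label{eq:displacement}
(\gamma_i-\ell_k)W_{ki}=u_k^T(B-A)s_i .
\end{equation}
We call the pair $(A,B)$ \emph{generic} if its $2d$ eigenvalues are distinct.

For the update~\eqref{eq:update}, put $z_k=\langle u_k,v\rangle$. Exchanging $A$ and $B$ if necessary, we take $\rho>0$. We recall from~\cite{bns} that the pair is generic exactly when the $\ell_k$ are distinct and no $z_k$ vanishes. The $\gamma_i$ are then the roots of the secular function
\begin{equation}\label{eq:secular}
F(t)=1+\rho\sum_{k=1}^d\frac{z_k^2}{\ell_k-t}=\prod_{k=1}^d\frac{t-\gamma_k}{t-\ell_k},
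\end{equation}
and $\gamma_1>\ell_1>\cdots>\gamma_d>\ell_d$. Conversely, for any such interlacing numbers, the partial fraction expansion of the product in~\eqref{eq:secular} has positive coefficients $\rho z_k^2$. Hence they arise from a rank-one update (see also~\cite{ge94}).

\begin{remark}\label{rem:generic}
Let $r\ge1$. Every pair with $B=A+\sum_{j=1}^r\pm y_jy_j^T$ is a limit of generic pairs of the same form. Indeed, the discriminant of the product of the two characteristic polynomials is a polynomial in $(A,y_1,\ldots,y_r)$, and the rank-one case shows that it is not identically zero. Along a subsequence, the eigenbases converge to eigenbases of $A$ and $B$. If $A$ or $B$ has a repeated eigenvalue, we always use bases obtained in this way. Non-strict inequalities between continuous functions of $W$ then need to be proved for generic pairs only.
\end{remark}

\subsection{Overlaps and Cauchy determinants}

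A \emph{configuration} of order $d$ is a sequence $x=(x_1<\cdots<x_{2d})$ of real numbers. A \emph{matching} $\alpha$ is a partition of its indices into $d$ pairs, each with one odd and one even index. Two pairs \emph{cross} if they are of the form $\{j_1,j_3\}$, $\{j_2,j_4\}$ with $j_1<j_2<j_3<j_4$. With $\sigma_j=(-1)^j$, we define
\begin{equation}\label{eq:DT}
D(x)=\prod_{j<k}(x_k-x_j)^{\sigma_j\sigma_k},\qquad T_\alpha(x)=\prod_{\{j,k\}\in\alpha}\frac1{|x_j-x_k|}.
\end{equation}

The eigenvalues of a generic rank-one update form a configuration, in which the old eigenvalues have the odd indices. We identify a permutation $\pi$ with the matching $\alpha$ that joins $\gamma_i$ to $\ell_{\pi(i)}$. By~\eqref{eq:displacement}, $W$ is obtained from the Cauchy matrix $[1/(\gamma_i-\ell_k)]$ by scaling rows and columns. Such a scaling multiplies the determinant and each of its terms by the same number. The Cauchy determinant has absolute value $D(x)$, while $|\det W|=1$. Therefore,
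\begin{equation}\label{eq:ratio}
\prod_{i=1}^d|\langle u_{\pi(i)},s_i\rangle|=\frac{T_\alpha(x)}{D(x)} .
\end{equation}

\subsection{Updates with partial spectrum}\label{sec:partial}

In online PCA only $m$ eigenpairs are stored. Following~\cite{mss}, ROIPCA replaces the unknown eigenvalues by one number $\mu$. With $v_\perp=v-\sum_{k\le m}z_ku_k$, its step is an exact rank-one update of order $m+1$, applied to the eigenpairs
\begin{equation}\label{eq:reduced}
(\ell_1,u_1),\ \ldots,\ (\ell_m,u_m),\ (\mu,v_\perp/\|v_\perp\|).
\end{equation}
All our results thus apply to this step, with $m+1$ in place of $d$. Forming its new eigenvectors directly costs $O(m^2d)$ operations. The fast formula~\cite[Proposition~2.2]{roipca} costs $O(md)$, and returns the normalization of
\begin{equation}\label{eq:fast}
\Big(\frac1{\ell_i-\gamma_i}-\tau_i\Big)z_iu_i+\tau_i(v-v_\perp)+\frac{v_\perp}{\mu-\gamma_i},
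\end{equation}
where $\tau_i$ is a parameter. The choice $\tau_i=0$ gives fROIPCA.

\section{Gap-free bounds for the eigenvectors}\label{sec:main}

\subsection{Matching the old and new eigenvectors}

Our main result is the following.

\begin{proposition}[Optimal matching bound]\label{prop:matching}
For every rank-one update~\eqref{eq:update},
\begin{equation}\label{eq:main}
\max_\pi\ \prod_{i=1}^d|\langle u_{\pi(i)},s_i\rangle|\ \ge\ 2^{1-d},
\end{equation}
where $\pi$ ranges over all permutations of $\{1,\ldots,d\}$. For every $d$, the infimum of the left-hand side over generic updates equals $2^{1-d}$.
\end{proposition}

We prove Proposition~\ref{prop:matching} in Appendix~\ref{app:matching}.

In particular, the geometric mean of the matched overlaps exceeds $1/2$ in every dimension. Since no overlap exceeds one, more than half of the matched overlaps exceed $1/4$. By~\eqref{eq:ratio}, the best permutation can be found from the eigenvalues alone, by minimizing $\sum_i\log|\gamma_i-\ell_{\pi(i)}|$.

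\begin{remark}\label{rem:cauchy}
The determinant form of~\eqref{eq:main} does not require interlacing. At the end of Appendix~\ref{app:matching} we show that for any $2d$ distinct real numbers $\ell_k,\gamma_i$,
\begin{equation}\label{eq:cauchy}
\bigg|\det\Big[\frac1{\gamma_i-\ell_k}\Big]\bigg|\le 2^{d-1}\max_\pi\prod_{i=1}^d\frac1{|\gamma_i-\ell_{\pi(i)}|}.
\end{equation}
\end{remark}

\begin{remark}\label{rem:pw}
Theorem~1.1 and Lemma~4.14 of~\cite{pw}, with $\kappa=4$, give a decomposition $D^{1/2}=\sum_\alpha\mathcal Z_\alpha$ over the non-crossing matchings, where $0<\mathcal Z_\alpha\le T_\alpha^{1/2}$. There are fewer than $4^d$ such matchings, so~\eqref{eq:ratio} gives~\eqref{eq:main} with $16^{-d}$ on the right. Our proof does not use this decomposition.
\end{remark}

\subsection{The order of the matched eigenvectors}

Interlacing shows that an eigenvalue never moves past its neighbour, and one might expect the identity permutation to be a good choice in~\eqref{eq:main}. The next proposition shows otherwise.

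\begin{proposition}[Attainable permutations]\label{prop:order}
Let $d\ge1$.
\begin{enumerate}
\item For a generic rank-one update, every maximizer in~\eqref{eq:main} is non-crossing.
\item For every non-crossing $\pi$ and every $\eta>0$, there is a generic rank-one update with $|\langle u_{\pi(i)},s_i\rangle|>1-\eta$ for all $i$. This applies to the reversal $\pi(i)=d+1-i$.
\item There is a generic rank-one update for which all unit vectors $\hat s_i\in\spn\{u_i,v\}$ satisfy
\[
\frac1d\sum_{i=1}^d\langle\hat s_i,s_i\rangle^2\le\frac5d .
\]
\end{enumerate}
\end{proposition}

We prove Proposition~\ref{prop:order} in Appendix~\ref{app:order}.

When $v_\perp=0$, the vector~\eqref{eq:fast} lies in $\spn\{u_i,v\}$. Applying the third part within the span of the $m$ stored vectors, we obtain an update for which the fast formula has a mean squared overlap of at most $5/m$ with the true eigenvectors, whatever the parameters $\tau_i$. Adding a multiple of the identity makes $A$ a scatter matrix without changing the overlaps. Thus, a typical new eigenvector always has a substantial overlap with some old one, but possibly not with the one of the same index.

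\subsection{Sparsity and updates of higher rank}

We now allow several old eigenvectors for each new one. We also allow an update of rank $r\ge1$, as produced by $r$ new samples. For a budget $b>0$, let $W_b$ be obtained from $W$ by keeping its $\lfloor bd\rfloor$ entries of largest absolute value (all of them if $b\ge d$) and setting the others to zero. The mean squared error per eigenvector is then
\[
E_b=\frac1d\,\|W-W_b\|_F^2 .
\]

\begin{proposition}[Optimal sparsity rate]\label{prop:sparse}
If $\rank(B-A)\le r$, then
\begin{equation}\label{eq:sparse}
E_b\le\frac{22\,r}{b}\qquad\text{for all }b>0 .
\end{equation}
Moreover, for every $\varepsilon>0$ at most $10\sqrt r\,d/\varepsilon$ entries satisfy $|W_{ki}|\ge\varepsilon$, and
\begin{equation}\label{eq:rank_r}
\max_\pi\Big(\prod_{i=1}^d|\langle u_{\pi(i)},s_i\rangle|\Big)^{1/d}\ge\frac1{28\sqrt r}.
\end{equation}
Conversely, there is an absolute constant $c>0$ with the following property. Whenever $r$ divides $d$, some generic pair with $\rank(B-A)=r$ has $E_b\ge cr/b$ for all $r\le b\le cd$, and $|W_{ki}|\le2/\sqrt r$ for all $k,i$.
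\end{proposition}

We prove Proposition~\ref{prop:sparse} in Appendix~\ref{app:sparse}.

Both~\eqref{eq:sparse} and~\eqref{eq:rank_r} are therefore optimal up to constants, which we have not tried to optimize. The proof uses the low numerical rank of separated blocks, in the manner of~\cite{bt}, and a greedy grouping of the eigenvalues that is related to well-separated pair decompositions~\cite{ck}.

\section{Implementation details}\label{sec:impl}

Proposition~\ref{prop:sparse} suggests the following replacement for~\eqref{eq:fast}. We assume that the problem~\eqref{eq:reduced} is generic, which can be arranged by deflation~\cite{bns}, and that $b\ge1$.
\begin{enumerate}
\item Compute $z_1,\ldots,z_m$ and $v_\perp$, put $z_{m+1}=\|v_\perp\|$ and $\ell_{m+1}=\mu$, and find the $m+1$ roots $\gamma_i$ of the secular function.
\item Form $W$ by normalizing the columns of $[z_k/(\ell_k-\gamma_i)]$, and select its $\lfloor b(m+1)\rfloor$ entries of largest absolute value.
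\item Return the combinations $\hat s_1,\ldots,\hat s_m$ of the vectors in~\eqref{eq:reduced} given by the first $m$ columns of $W_b$.
\end{enumerate}
The root finding is the same as in ROIPCA and fROIPCA. The rest takes $O(md+m^2+bmd)=O(bmd)$ operations and $O(md)$ memory. If $s_1,\ldots,s_m$ are the vectors that ROIPCA returns, then~\eqref{eq:sparse} gives
\[
\frac1{m+1}\sum_{i=1}^m\|\hat s_i-s_i\|^2\le\frac{22}{b}
\]
for every spectrum and every new sample.

This is a guarantee for one step from orthonormal vectors. The $\hat s_i$ are not exactly orthonormal, and we do not analyse how errors accumulate along a stream. When high accuracy is required, the fast multipole approach~\cite{ge95} is asymptotically cheaper, and by Proposition~\ref{prop:sparse} no sparse formula can match it in the worst case.

\section{Examples}\label{sec:examples}

Our first example shows why the results must concern the basis as a whole. Let $A=\varepsilon\diag(1,\ldots,d)$, $\rho=1$ and $v=d^{-1/2}(1,\ldots,1)^T$. As $\varepsilon\to0$, the leading eigenvector $s_1$ tends to $\pm v$, and all its overlaps tend to $d^{-1/2}$. An individual eigenvector can thus be completely spread out.

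In our second example, the entries decay as slowly as~\eqref{eq:sparse} permits. Let $\phi_j=\pi(j-\frac12)/(2d)$ and $x_j=-\cot\phi_j$ for $1\le j\le 2d$, and define
\begin{equation}\label{eq:trig}
V_{ki}=\frac1{d\sin(\phi_{2i}-\phi_{2k-1})}=\frac1{d\sin\big(\pi(i-k+\frac12)/d\big)} .
\end{equation}
Up to signs of rows and columns, $V$ is the matrix of inner products between the Fourier vectors $d^{-1/2}(e^{2\pi\ii(p-(d+1)/2)t/d})_{p=1}^d$ with $t=k$ and with $t=i+\frac12$. Both families are orthonormal bases, so $V$ is orthogonal. The matrix with entries $(x_{2i}-x_{2k-1})V_{ki}=1/(d\sin\phi_{2i}\sin\phi_{2k-1})$ has rank one. Hence $V\diag(x_2,x_4,\ldots)V^T$ is a generic rank-one update of $\diag(x_1,x_3,\ldots)$, with overlap matrix $V$ up to the order of rows and columns. Its largest overlap is $1/(d\sin(\pi/2d))$, which tends to $2/\pi$.

\section{Summary}

We studied how far a low-rank update can move an eigenbasis when no spectral gap is available. For rank one, the worst-case product of matched overlaps is exactly $2^{1-d}$ (Proposition~\ref{prop:matching}), and the permutations that can be optimal are exactly the non-crossing ones (Proposition~\ref{prop:order}). For rank~$r$, an average of $O(r)$ old eigenvectors represents each new one to any fixed mean squared accuracy (Proposition~\ref{prop:sparse}).

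One related constant remains open. By~\eqref{eq:main} and~\eqref{eq:trig}, the infimum of the single largest overlap, over all dimensions and all generic rank-one updates, lies between $1/2$ and $2/\pi$. We conjecture that it equals $2/\pi$.

\appendix

\section{Proof of Proposition~\ref{prop:matching}}\label{app:matching}

Put $M(x)=\max_\alpha T_\alpha(x)$ and $R(x)=D(x)/M(x)$, and call $\alpha$ \emph{optimal} if $T_\alpha(x)=M(x)$. By~\eqref{eq:ratio} and Remark~\ref{rem:generic}, we have to show that the supremum of $R$ over configurations of order $d$ is $2^{d-1}$.

We prove $R\le2^{d-1}$ by induction on $d$. For $d\le2$ this holds because $D$ is the absolute value of a sum of $d!=2^{d-1}$ terms $\pm T_\alpha$. From now on, $d\ge3$ and the bound is assumed for all smaller orders. We will show that a counterexample would produce a maximum of $R$ at which only two specific matchings matter, and then exclude such a maximum by a second-order argument.

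We repeatedly use Ptolemy's identity: for $t_1<t_2<t_3<t_4$,
\begin{equation}\label{eq:ptolemy}
(t_3-t_1)(t_4-t_2)=(t_2-t_1)(t_4-t_3)+(t_4-t_1)(t_3-t_2).
\end{equation}
Thus, of the three ways to pair four points, the crossing one has the strictly largest product of distances. Which pairing crosses depends only on the cyclic order of the points in $\mathbb R\cup\{\infty\}$. Indices are taken modulo $2d$ below.

\begin{lemma}\label{lem:noncrossing}
In a configuration of any order, every optimal matching is non-crossing.
\end{lemma}

\begin{proof}
If two pairs cross, exchange their even indices. The result is again a matching, and by~\eqref{eq:ptolemy} it has a larger value of $T$.
\end{proof}

\begin{lemma}\label{lem:split}
If an optimal matching of $x$ contains a pair that is not of the form $\{j,j+1\}$, then $R(x)\le2^{d-1}$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the matching and $\{p,q\}$ the pair, so that $q-p$ is odd and $3\le q-p\le2d-3$. The configurations
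\[
x'=(x_p,\ldots,x_q),\qquad x''=(x_1,\ldots,x_p,x_q,\ldots,x_{2d})
\]
have orders $d',d''<d$ with $d'+d''=d+1$. By Lemma~\ref{lem:noncrossing}, $\alpha$ restricts to matchings of $x'$ and of $x''$, which share only the pair $\{p,q\}$. Both are optimal, since a better matching of either one, together with the remaining pairs of $\alpha$, would improve $\alpha$. Hence
\[
M(x)=(x_q-x_p)M(x')M(x'').
\]
By~\eqref{eq:DT}, we also have
\[
D(x)=(x_q-x_p)D(x')D(x'')\,J,\qquad J=\prod_{p<j<q}\ \prod_{q<k<p+2d}|x_j-x_k|^{\sigma_j\sigma_k}.
\]
Group the indices $j$ as $(p+1,p+2),(p+3,p+4),\ldots$, and the indices $k$ as $(q+1,q+2),(q+3,q+4),\ldots$. For two groups $(j,j+1)$ and $(k,k+1)$ we have $\sigma_j\sigma_k=-1$, so their contribution to $J$ is
\begin{equation}\label{eq:factor}
\frac{|x_j-x_{k+1}|\,|x_{j+1}-x_k|}{|x_j-x_k|\,|x_{j+1}-x_{k+1}|}.
\end{equation}
The cyclic order is $j,j+1,k,k+1$, so the denominator belongs to the crossing pairing and~\eqref{eq:factor} is less than one. It follows that $R(x)\le R(x')R(x'')\le2^{d'-1}2^{d''-1}=2^{d-1}$.
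\end{proof}

\begin{lemma}\label{lem:attained}
If $\sup R>2^{d-1}$, then the supremum is attained.
\end{lemma}

\begin{proof}
An orientation-preserving real M\"obius map $\psi$ satisfies $|\psi(t)-\psi(t')|=|t-t'|\sqrt{\psi'(t)\psi'(t')}$. Since $\sum_{k\ne j}\sigma_j\sigma_k=-1$, it multiplies $D$ and every $T_\alpha$ by the same factor $\prod_j\psi'(x_j)^{-1/2}$. We may therefore take a maximizing sequence with $x_1=0$, $x_2=1$ and $x_{2d}=2$, and assume that every coordinate converges. If the limits are distinct, we are done by continuity.

Otherwise, some number $\xi$ is the limit of at least two coordinates. Let $G=\{p,\ldots,q\}$ be the set of all their indices. There are at least three distinct limits, so $2\le|G|\le2d-2$. The points outside $G$ stay away from $\xi$, and so for $k\notin G$,
\begin{equation}\label{eq:cluster}
\prod_{j\in G}|x_j-x_k|^{\sigma_j}=(1+o(1))\,|\xi-x_k|^{\sum_{j\in G}\sigma_j}.
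\end{equation}

If $|G|$ is even, let $x'$ consist of the points in $G$ and $x''$ of the others. Then~\eqref{eq:cluster} gives $D(x)=(1+o(1))D(x')D(x'')$, and clearly $M(x)\ge M(x')M(x'')$. By induction, $R(x)\le(1+o(1))2^{d-2}$.

If $|G|$ is odd, let $x'=(x_p,\ldots,x_q,\xi+1)$, and obtain $x''$ from $x$ by replacing all the points in $G$ by the single point $\xi$. Their orders satisfy $d',d''<d$ and $d'+d''=d+1$. The distances from $\xi+1$ to the points in $G$ tend to one, so~\eqref{eq:cluster} again gives $D(x)=(1+o(1))D(x')D(x'')$. An optimal matching of $x'$ joins $\xi+1$ to some $x_j$ with $\sigma_j=\sigma_p$, and an optimal matching of $x''$ joins $\xi$ to some $x_k$ with $\sigma_k=-\sigma_p$. Replacing these two pairs by $\{j,k\}$ yields a matching of $x$, whence $M(x)\ge(1+o(1))M(x')M(x'')$. By induction, $R(x)\le(1+o(1))2^{d-1}$.

Both cases contradict $\sup R>2^{d-1}$.
\end{proof}

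Exactly two matchings consist only of pairs $\{j,j+1\}$: the matching $\alpha_0$, in which every $j$ is even, and the matching $\alpha_1$, in which every $j$ is odd. Put $\Phi_\nu=\log(D/T_{\alpha_\nu})$ for $\nu=0,1$. The next lemma is the main step. It constructs directions of positive curvature from the complex critical points of the secular function. The argument was suggested by the plurisubharmonicity of energy on Teichm\"uller space~\cite{toledo}, but uses nothing from that theory.

\begin{lemma}\label{lem:hessian}
Let $\theta\in[0,1]$ and $\Phi=\theta\Phi_0+(1-\theta)\Phi_1$. At every critical point of $\Phi$, its Hessian $H$ has at least two positive eigenvalues.
\end{lemma}

\begin{proof}
Let $c_j=\theta$ for even $j$ and $c_j=1-\theta$ for odd $j$, so that
\[
\Phi=\sum_{j<k}\sigma_j\sigma_k\log|x_j-x_k|+\sum_{j=1}^{2d}c_j\log|x_j-x_{j+1}| .
\]
We introduce the quadratic form on $\mathbb C^{2d}$ that has the same coefficients,
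\begin{equation}\label{eq:Q}
Q(y)=\sum_{j<k}\sigma_j\sigma_ky_jy_k+\sum_jc_jy_jy_{j+1}
=\frac12\Big(\sum_j\sigma_jy_j\Big)^2-\frac12\sum_jc_j(y_j-y_{j+1})^2 .
\end{equation}
The second equality holds because $c_{j-1}+c_j=1$. For non-real $\zeta$, define
\[
a_j(\zeta)=\frac1{\zeta-x_j},\qquad f=\sum_j\sigma_ja_j,\qquad g_j=a_j-a_{j+1},
\]
and write $a=(a_1,\ldots,a_{2d})^T$. We have
\begin{equation}\label{eq:resolvent}
\frac{a_j(\zeta)-a_k(\zeta)}{x_j-x_k}=a_j(\zeta)a_k(\zeta),\qquad a_j(\zeta)a_j(\omega)=\frac{a_j(\zeta)-a_j(\omega)}{\omega-\zeta}.
\end{equation}

By the first identity, the derivative of $\log|x_j-x_k|$ in the direction $a(\zeta)$ is $a_j(\zeta)a_k(\zeta)$. Hence $a(\zeta)^T\nabla\Phi=Q(a(\zeta))$, and at a critical point~\eqref{eq:Q} gives
\begin{equation}\label{eq:critical}
f(\zeta)^2=\sum_jc_jg_j(\zeta)^2\qquad\text{for all non-real }\zeta .
\end{equation}
Similarly, the second derivative of $\log|x_j-x_k|$ in the fixed directions $a(\zeta)$ and $a(\omega)$ is $-a_j(\zeta)a_k(\zeta)a_j(\omega)a_k(\omega)$. Using the second identity in~\eqref{eq:resolvent}, and then~\eqref{eq:Q} and~\eqref{eq:critical}, we obtain for $\zeta\ne\omega$
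\begin{equation}\label{eq:kernel}
a(\zeta)^THa(\omega)=-\frac{Q\big(a(\zeta)-a(\omega)\big)}{(\zeta-\omega)^2}
=\frac{f(\zeta)f(\omega)-\sum_jc_jg_j(\zeta)g_j(\omega)}{(\zeta-\omega)^2}.
\end{equation}

Put $e_t(\zeta)=e^{\ii t\zeta}$. For $\zeta$ and $\omega$ in the upper half-plane,
\[
-\frac1{(\zeta-\bar\omega)^2}=\int_0^\infty e_t(\zeta)\overline{e_t(\omega)}\,t\,dt .
\]
Let $L$ be a finite linear combination of evaluations of a function and its derivative at points of the upper half-plane, and let $y=(La_1,\ldots,La_{2d})^T$. We use~\eqref{eq:kernel} at $(\zeta,\bar\omega)$, and apply $L$ in $\zeta$ and its complex conjugate in $\bar\omega$. The exponential decay allows us to do so under the integral, and we get
\begin{equation}\label{eq:form}
y^TH\bar y=\int_0^\infty\Big(\sum_jc_j|L(g_je_t)|^2-|L(fe_t)|^2\Big)\,t\,dt .
\end{equation}

We now choose $L$ so that the negative term vanishes. The secular function~\eqref{eq:secular} of the configuration is $F(\zeta)=\prod_j(\zeta-x_j)^{\sigma_j}$, so $f=F'/F$. The numerator of $F'$ is
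\[
\rho\sum_kz_k^2\prod_{l\ne k}(\zeta-\ell_l)^2,
\]
a real polynomial of degree $2d-2$ that is positive on $\mathbb R$. Thus $f$ has $d-1\ge2$ zeros in the upper half-plane, counted with multiplicity. If two of them, $\zeta_1$ and $\zeta_2$, are distinct, we take $Lh=\beta_1h(\zeta_1)+\beta_2h(\zeta_2)$. Otherwise there is a multiple zero $\zeta_1$, and we take $Lh=\beta_1h(\zeta_1)+\beta_2h'(\zeta_1)$. In both cases $L(fe_t)=0$ for all $t$ and all $\beta\in\mathbb C^2$.

By~\eqref{eq:resolvent}, $g_j$ has no zeros. So for $\beta\ne0$, the function $t\mapsto L(g_je_t)$ is a nontrivial combination of $e^{\ii t\zeta_1}$ and $e^{\ii t\zeta_2}$ in the first case, and of $e^{\ii t\zeta_1}$ and $te^{\ii t\zeta_1}$ in the second. The $c_j$ are nonnegative and not all zero, and hence~\eqref{eq:form} is positive for every $\beta\ne0$. Since $y$ depends linearly on $\beta$, the Hermitian form of the real symmetric matrix $H$ is positive definite on a two-dimensional subspace of $\mathbb C^{2d}$. The lemma follows from the min-max principle.
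\end{proof}

We can now complete the induction. Suppose that $\sup R>2^{d-1}$, and let $x^*$ be a maximizer, which exists by Lemma~\ref{lem:attained}. By Lemma~\ref{lem:split}, no matching other than $\alpha_0$ and $\alpha_1$ is optimal at $x^*$. Hence $\log R=\min(\Phi_0,\Phi_1)$ near $x^*$.

If $\Phi_0(x^*)\ne\Phi_1(x^*)$, then the smaller of the two functions has a local maximum at $x^*$. This contradicts Lemma~\ref{lem:hessian} with $\theta\in\{0,1\}$.

Suppose that $\Phi_0(x^*)=\Phi_1(x^*)$. The segment between $\nabla\Phi_0(x^*)$ and $\nabla\Phi_1(x^*)$ contains the origin, since otherwise its point of smallest norm would be a direction in which both functions increase. So $x^*$ is a critical point of $\Phi=\theta\Phi_0+(1-\theta)\Phi_1$ for some $\theta\in[0,1]$. The set $\{\Phi_0=\Phi_1\}$ is a smooth hypersurface, because
\[
\frac{\partial(\Phi_1-\Phi_0)}{\partial x_2}=\frac1{x_2-x_1}+\frac1{x_3-x_2}>0 .
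\]
On this hypersurface $\Phi=\log R$ near $x^*$, so the restriction of $\Phi$ has a local maximum there. As $\nabla\Phi(x^*)=0$, the Hessian of $\Phi$ is negative semidefinite on the tangent hyperplane. It therefore has at most one positive eigenvalue, again contradicting Lemma~\ref{lem:hessian}. This proves $R\le2^{d-1}$.

To see that the constant is optimal, take a configuration $x$ of any order and replace one point $x_j$ by $x_j-\varepsilon,\ x_j,\ x_j+\varepsilon$. Call the result $x^\varepsilon$. The pairs among the three new points contribute $2\varepsilon/\varepsilon^2$ to $D$, so $\varepsilon D(x^\varepsilon)\to2D(x)$ as $\varepsilon\to0$. A matching of $x^\varepsilon$ contains at most one pair of new points. If it contains none, its value of $T$ stays bounded. If it contains one, that pair has length $\varepsilon$, and the other pairs converge to a matching of $x$. Every matching of $x$ arises in this way. Hence $\varepsilon M(x^\varepsilon)\to M(x)$ and $R(x^\varepsilon)\to2R(x)$. Starting from $R=1$ in order one, we get $\sup R\ge2^{d-1}$ in order $d$. This proves the proposition.

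Finally, we prove~\eqref{eq:cauchy}. Let $N(t)=\#\{k:\ell_k\le t\}-\#\{i:\gamma_i\le t\}$, with $N(\infty)=0$. For each integer $h$, collect the nodes at which $N$ jumps between $h$ and $h+1$. Within each nonempty group the two kinds of nodes alternate and are equally many, so the group is a configuration $x^{(h)}$, of order $d_h$ say. By Cauchy's formula, the absolute value of the determinant is $\prod_hD(x^{(h)})$ times the factors that involve two different groups $h<h'$. On the circle $\mathbb R\cup\{\infty\}$, the nodes of group $h$ are the endpoints of the arcs where $N\le h$, each of which runs from a $\gamma$ to an $\ell$. The nodes of group $h'$ are the endpoints of the arcs where $N>h'$, each of which runs from an $\ell$ to a $\gamma$. An arc of the first kind is disjoint from an arc of the second, and together they contribute a factor of the form~\eqref{eq:factor}, which is less than one. So the left-hand side of~\eqref{eq:cauchy} is at most $\prod_h2^{d_h-1}M(x^{(h)})$. Since $\prod_hM(x^{(h)})$ is one of the products on the right-hand side, \eqref{eq:cauchy} follows.

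\section{Proof of Proposition~\ref{prop:order}}\label{app:order}

The first part is Lemma~\ref{lem:noncrossing} combined with~\eqref{eq:ratio}.

For the second part, it suffices to make $T_\alpha/D$ arbitrarily close to one, because each factor on the left of~\eqref{eq:ratio} is at most one. We use induction on $d$, the ratio being one for $d=1$. A non-crossing matching $\alpha$ contains a pair of consecutive indices, namely any pair whose indices are closest. Deleting it leaves a non-crossing matching $\alpha'$ of order $d-1$. Choose a configuration for which $T_{\alpha'}/D$ is close to one, and insert two points $\xi$ and $\xi+\varepsilon$ at the position of the deleted pair. This multiplies $T$ by $1/\varepsilon$ and $D$ by $(1+o(1))/\varepsilon$, so the ratio stays close to one for small $\varepsilon$. Since $\gamma_i=x_{2d+2-2i}$ and $\ell_k=x_{2d+1-2k}$, the reversal consists of the nested pairs $\{j,2d+1-j\}$, which do not cross.

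For the third part, use the second to choose an update and signs with $\|s_i-u_{d+1-i}\|\le\eta$ for all $i$. Let $P_i$ be the orthogonal projection onto $\spn\{u_i,v\}$. If $i\ne d+1-i$ and $z_i^2\le1/2$, then
\[
\|P_iu_{d+1-i}\|^2=\frac{z_{d+1-i}^2}{1-z_i^2}\le2z_{d+1-i}^2 .
\]
As $\sum_kz_k^2=1$, at most two indices fail these conditions, and so $\sum_i\|P_iu_{d+1-i}\|^2\le4$. Finally, $|\langle\hat s_i,s_i\rangle|\le\|P_iu_{d+1-i}\|+\eta$, which gives $\sum_i\langle\hat s_i,s_i\rangle^2\le5$ for small enough $\eta$.

\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

We first bound the total weight of a separated block.

\begin{lemma}\label{lem:block}
Let $t_0\in\mathbb R$ and $h>0$. Let $Y$ be a submatrix of $W$ whose rows satisfy $|\ell_k-t_0|\le h$ and whose columns satisfy $|\gamma_i-t_0|\ge3h$. Then $\|Y\|_F^2\le9r/8$. The same holds with the roles of rows and columns exchanged.
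\end{lemma}

\begin{proof}
Let $\Lambda$ and $\Gamma$ be the diagonal matrices of the relevant numbers $\ell_k-t_0$ and $\gamma_i-t_0$. By~\eqref{eq:displacement}, $Y-\Lambda Y\Gamma^{-1}$ has rank at most $r$. Let $P$ be the orthogonal projection onto its column space. Since $\|Y\|_2\le1$,
\[
\|Y\|_F^2=\|PY\|_F^2+\|(I-P)\Lambda Y\Gamma^{-1}\|_F^2\le r+\tfrac19\|Y\|_F^2 .
\]
The second claim follows by exchanging $A$ and $B$.
\end{proof}

We now prove~\eqref{eq:sparse}. The error $E_b$ is continuous in $W$, so we may assume that the pair is generic. Since $E_b\le1$, we may also assume that $b>22$. Then $K=\lfloor b/4\rfloor$ satisfies $K\ge5$ and $b<4(K+1)\le4.8K$.

Start with all $2d$ eigenvalues, and repeat the following while at least $K$ of them remain. Choose a shortest closed interval $\mathcal I=[t_0-h,t_0+h]$ that contains $K$ remaining eigenvalues, and put $\mathcal I^*=(t_0-3h,t_0+3h)$. By minimality, $\mathcal I$ contains exactly $K$ remaining eigenvalues, and each of the two open intervals that make up $\mathcal I^*\setminus\mathcal I$ contains fewer than $K$. Consider the entries $W_{ki}$ for which both $\ell_k$ and $\gamma_i$ remain and at least one of them lies in $\mathcal I$. Keep such an entry if both eigenvalues lie in $\mathcal I^*$, and discard it otherwise. Then remove the $K$ eigenvalues in $\mathcal I$. When fewer than $K$ eigenvalues remain, keep all entries between them. Each entry of $W$ is considered exactly once.

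Suppose that in a given round $\mathcal I$ contains $p\ge K/2$ eigenvalues of one matrix and $K-p$ of the other. This round keeps at most $p(K-p)+2Kp\le2K^2$ entries, that is, at most $2K$ per removed eigenvalue. The final step also keeps at most $2K$ entries per eigenvalue. So at most $4Kd\le bd$ entries are kept in all. The entries discarded in one round form two blocks covered by Lemma~\ref{lem:block}, and there are at most $2d/K$ rounds. Keeping the largest entries can only do better, and so
\[
E_b\le\frac1d\cdot\frac{2d}K\cdot\frac{9r}4=\frac{9r}{2K}\le\frac{22r}b .
\]

Next, apply~\eqref{eq:sparse} with $b=\sqrt{22r}/\varepsilon$. Counting the entries kept in $W_b$ separately from the others gives
\begin{equation}\label{eq:tails}
\#\{(k,i):|W_{ki}|\ge\varepsilon\}\le bd+\frac{dE_b}{\varepsilon^2}\le\frac{10\sqrt r\,d}\varepsilon,\qquad
\frac1d\sum_{|W_{ki}|<\varepsilon}W_{ki}^2\le b\varepsilon^2+E_b\le10\sqrt r\,\varepsilon .
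\end{equation}
Choose an entry with probability $W_{ki}^2/d$, and let $Z$ be its absolute value. By~\eqref{eq:tails}, the probability that $-\log(10\sqrt rZ)>t$ is at most $e^{-t}$, and hence $\mathbb E\log Z\ge-\log(10e\sqrt r)$. By Birkhoff's theorem, the doubly stochastic matrix $[W_{ki}^2]$ is a convex combination of permutation matrices. So $\mathbb E\log Z$ is a weighted average of the numbers $\frac1d\sum_i\log|W_{\pi(i),i}|$, and one of them is at least $\mathbb E\log Z$. As $10e<28$, this proves~\eqref{eq:rank_r}.

It remains to construct the example. Let $n=d/r$, and let $A_0$ and $A_0+yy^T$ be the pair of order $n$ from Section~\ref{sec:examples}, with overlap matrix $V$ as in~\eqref{eq:trig}. Let $O$ be the $r\times r$ Hartley matrix, with entries $r^{-1/2}(\cos(2\pi pq/r)+\sin(2\pi pq/r))$. It is orthogonal, and its entries are at most $\sqrt{2/r}$ in absolute value. With $\Delta=\diag(1,\ldots,r)$ and $\varepsilon,\delta>0$, put
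\[
A=A_0\otimes I+\delta\,I\otimes\Delta,\qquad B=A+yy^T\otimes(I+\varepsilon\,O\Delta O^T).
\]
Then $\rank(B-A)=r$. For small $\delta>0$, the eigenvalues of $A$ are simple, and its eigenvectors are tensor products of eigenvectors of $A_0$ with coordinate vectors. For $\delta=0$, the eigenvectors of $B$ are tensor products of eigenvectors of $A_0+(1+\varepsilon p)yy^T$ with the $p$-th column of $O$. The corresponding eigenvalues differ from those of $A_0$. They are also distinct, since a root of~\eqref{eq:secular} determines $\rho$. Hence the pair is generic for small $\delta>0$. Letting first $\delta\to0$ and then $\varepsilon\to0$, its overlap matrix tends to $V\otimes O$, up to the signs and the order of rows and columns.

The entries of $V\otimes O$ are at most $\sqrt{2/r}$ in absolute value. Each row of $V$ contains, in absolute value, the numbers $w_t=1/(n\sin(\pi t/n))$ for $t=\frac12,\frac32,\ldots,n-\frac12$, and $1/(\pi t)\le w_t\le1/(2t)$ for $t\le n/2$. Let $r\le b\le d/164$ and $q=\lceil40b/r\rceil$, so that $q\le41b/r\le n/4$. Consider the $nq$ blocks $\pm w_tO$ of $V\otimes O$ with $q<t<2q$. Their total squared norm is at least $nqr/(2\pi q)^2\ge d/(40q)$. Each of their entries has square at most $1/(2rq^2)$, so any $bd$ of these entries account for at most $d/(80q)$. For $V\otimes O$ we conclude that
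\[
E_b\ge\frac1{80q}\ge\frac r{3280\,b}.
\]
By continuity, a generic pair sufficiently close to the limit has the required properties with $c=1/4000$.

\end{document}
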